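# The normal forest as a small-noise limit of risk averse optimal harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long-run age structure of an optimally harvested plantation. Timber price follows an Ornstein-Uhlenbeck process, the benefit at the mean price is smooth, increasing and strictly concave, and the future is evaluated with a nested coherent risk measure. With a constant price, discounting leaves a continuum of optimal cycles, so the forest need not approach the normal forest, whose age classes have equal areas. We show that small price shocks can remove this indeterminacy. If only mature trees may be cut and they no longer grow, the unique stationary law concentrates on the normal forest as volatility vanishes, for every discount factor and every rate of mean reversion. For a general growth curve with a unique Faustmann age, we prove the same under two explicit conditions. The first is an aperiodicity condition. By itself it implies that every other strictly optimal cycle has a neighborhood of vanishing stationary probability. The second holds if the benefit has small relative curvature, or if the discount factor is near one and mean annual yield has a unique maximizer. By itself it implies that, without noise, every optimal path converges to a cycle.

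**Keywords** Forest management, normal forest, coherent risk measures, stochastic dynamic programming, stochastic stability.

## 1 Introduction

Models of forest planning often require the forest to end in a prescribed state. The usual choice is the *normal forest*, which has the same area in each age class up to the rotation age and yields the same harvest every year. A central question of forest economics is whether an optimizing owner arrives at this state without being told to.

Without uncertainty the answer is largely negative. Mitra and Wan [1986] prove convergence to the normal forest for strictly concave undiscounted benefits, but Mitra and Wan [1985] show that with discounting an optimal path can be periodic. Salo and Tahvonen [2002, 2003] show that, for any number of age classes, the normal forest is surrounded by a continuum of optimal cycles. They also find that the cycles can disappear when the period length tends to zero or when land has another use [Salo and Tahvonen, 2003, 2004]. For forests in which only mature trees are cut, Rapaport, Sraidi, and Terreaux [2003] and Cominetti and Piazza [2009] study the optimal cycles and convergence to them, the latter by means of a Lyapunov function.

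The stochastic literature has mostly asked when to cut. Piazza and Pagnoncelli [2014] and Pagnoncelli and Piazza [2012] treat the mature-tree model with linear benefits, under risk neutrality and under nested coherent risk measures respectively. They impose no final state, and they give sufficient conditions for cutting all mature trees under Ornstein-Uhlenbeck (O-U) prices. Piazza and Pagnoncelli [2015] allow a general growth curve and find periodic optimal programs for linear benefits and geometric Brownian prices. Tahvonen and Kallio [2006] study age classes under price uncertainty and risk aversion numerically. We know of no theorem saying which of the deterministic cycles survive small random shocks.

We take the price process and risk averse objective of Pagnoncelli and Piazza [2012], let the horizon be infinite, and add a strictly convex harvesting cost. For their age structure, only the normal forest survives (Corollary 5.1). The same is true in the Mitra-Wan model under two explicit conditions (Theorem 5.2). The reason is that the least unlikely shock able to break an uneven cycle moves land from a larger cohort to a smaller one. The proof also needs a deterministic convergence theorem for general growth curves (Theorem 4.1), which appears to be new.

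The idea of selecting among steady states by vanishing noise is due to Freidlin and Wentzell [1984] and, in economics, to Foster and Young [1990]. Our last step compares entry and exit times, as Ellison [2000] does for finite chains. Here the resting states form a continuum, and the transition law comes from an optimal policy that is not known explicitly.

Sections 2 and 3 set up the model and the objective. Section 4 studies the cycles. Section 5 states the selection theorems and gives cases where their conditions hold. Section 6 concludes. All proofs are in the appendix.

## 2 Model formulation

A forest of area $S$ is described by a vector $X=(X_1,\dots,X_N)\ge0$ with sum $S$. For $k<N$, $X_k$ is the area of age $k$, and class $N$ contains all ages $k\ge N$. We write $\|\cdot\|$ for the $\ell^1$ norm.

Trees may be cut from age $n\le N$ on. A unit area cut at age $k\ge n$ yields the volume $f_k>0$, with $f_k=f_N$ for $k\ge N$. A *decision* is a vector $h$ of cut areas, with $0\le h_k\le X_k$ and $h_k=0$ for $k<n$. Cut land is replanted at once, so the next forest is

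$$X_1^+=\sum_k h_k,\qquad X_{k+1}^+=X_k-h_k\ \ (k\le N-2),\qquad X_N^+=X_{N-1}-h_{N-1}+X_N-h_N. \tag{1}$$

The volume $c=\sum_{k\ge n}f_kh_k$ lies in $[0,\bar c]$, where $\bar c=S\bar f$ and $\bar f=\max f_k$. At price $p$ it gives the benefit $pc-C(c)$.

The price satisfies $dp=\eta(\bar p-p)\,dt+\sigma\,dB_t$, with $\eta>0$ and $B_t$ a Brownian motion. At integer dates the deviation $y=p-\bar p$ obeys

$$y(t+1)=a\,y(t)+\varsigma\,\xi_{t+1},\qquad a=e^{-\eta},\quad \varsigma^2=\frac{\sigma^2(1-a^2)}{2\eta}, \tag{2}$$

with independent standard normal $\xi_t$. The benefit is $U(c)+yc$, where $U(c)=\bar pc-C(c)$. The following assumptions are in force throughout.

* $U$ is twice continuously differentiable and strictly concave, with $U'>0$ on $[0,\bar c]$. We put $q_-=U'(\bar c)$ and $q_+=U'(0)$.
* The land value $\delta^kf_k/(1-\delta^k)$, where $\delta\in(0,1)$ is the discount factor, has a unique maximizer $m\ge2$ among the ages $k\ge n$. This is the *Faustmann age*.

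Splitting the last class if necessary, we take $N>m$. We choose the unit of volume so that $f_m=1$. The normal forest $X^*$ has area $S/m$ in each of the classes $1,\dots,m$.

For $\sigma=0$ and $y=0$, this is the Mitra-Wan model with an absorbing oldest class. For $f\equiv1$ and $N=n+1$, the age structure is that of Pagnoncelli and Piazza [2012], and $m=n$.

## 3 Risk averse formulation

Let $\rho$ be a real-valued coherent risk measure on the space $L^\alpha$ of functions of a standard normal variable $\xi$, for some $1\le\alpha<\infty$. Such a measure is norm continuous [Shapiro, Dentcheva, and Ruszczyński, 2009, Section 6.3]. Examples are the expectation, the Conditional Value-at-Risk and their convex combinations. Put $\mathcal R[Y]=-\rho[-Y]$. The nested problem [Ruszczyński, 2010] is given by the dynamic programming equation

$$V_\sigma(X,y)=\max_h\Big\{U(c)+yc+\delta\,\mathcal R\big[V_\sigma(X^+,ay+\varsigma\xi)\big]\Big\}. \tag{3}$$

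We call $Z=(X,y)$ the *state*, and we call a maximizer in (3) an *optimal decision*.

**Lemma 3.1** *Equation (3) has a unique continuous solution of at most linear growth in $y$. For $\sigma$ in a bounded subset of $[0,\infty)$, there is a constant $K$ such that*

$$|V_\sigma(X,y)-V_\sigma(X',y)|\le K(1+\max\{y,0\})\|X-X'\|,\qquad |V_\sigma-V_0|\le K\sigma. \tag{4}$$

Optimal decisions need not be unique. For each $\sigma>0$ we fix an arbitrary Borel selection of them, which makes $Z(t)$ a Markov chain. All probabilities refer to the actual price law (2).

**Proposition 3.1** *For each $\sigma>0$ the chain has a unique stationary law $\pi_\sigma$. From every initial state, the law of $Z(t)$ converges to $\pi_\sigma$ in total variation.*

## 4 Faustmann cycles

Let $\mathcal P$ be the set of vectors $x=(x_i)_{i\in\mathbb Z/m}\ge0$ with sum $S$. We read $x_i$ as the area in *phase* $i$, that is, planted at dates congruent to $i$ modulo $m$. Cutting every tree at age $m$ gives the periodic path

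$$X^x_k(t)=x_{t-k}\ \ (k\le m),\qquad X^x_k(t)=0\ \ (k>m).$$

We call $x$ a *Faustmann cycle* if this path is optimal for $\sigma=0$ and $y=0$. The normal forest corresponds to $x^*=(S/m,\dots,S/m)$. Set

$$\beta=\delta^m,\qquad \kappa=\frac{1-\beta}{\beta},\qquad \gamma_k=\delta^k(1+\kappa f_k),\qquad \varphi_k(z)=\frac{z^{-k}-1}{z^{-m}-1},\qquad q_i=U'(x_i).$$

From now on, "$k\ne m$" refers to ages $k\ge n$. For these ages the definition of $m$ gives $\gamma_k<1$, or equivalently $f_k<\varphi_k(\delta)$.

### 4.1 The shock needed to break a cycle

For $k\neq m$ define

$$R_k=\frac{\varphi_k(\delta)-f_k}{a^{\max\{k-m,0\}}\,|\varphi_k(\delta a)-f_k|}. \tag{5}$$

On $(0,1)$, the function $\varphi_k$ is increasing if $k<m$ and decreasing if $k>m$. Hence the denominator can vanish only if $k<m$, and then for at most one value of $\eta$. Our first condition is the following.

**(H1)** *No denominator in (5) vanishes, and the ages that minimize $R_k$, together with $m$, have greatest common divisor $1$.*

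The divisibility requirement holds whenever $m-1$ or $m+1$ is a minimizer. Under (H1) let $R=\min_kR_k$ and

$$r_{ik}(x)=R_k\,\frac{q_i-\gamma_kq_{i+k}}{1-\gamma_k},\qquad r(x)=\min_{i,\ k\ne m}r_{ik}(x),\qquad r^*=R\,U'(S/m). \tag{6}$$

The minima are attained, as shown in the appendix. A pair $(i,k)$ is *critical* at $x$ if $r_{ik}(x)=r(x)$. For a Faustmann cycle, $r(x)$ is the largest size of price deviation that can never make it suboptimal in the problem with $\sigma=0$.

**Lemma 4.1**

*(a) $x$ is a Faustmann cycle if and only if $q_i\ge\gamma_kq_{i+k}$ for all $i$ and all $k\ne m$.*

*(b) Under (H1), $r$ is continuous and $r(x^*)=r^*$. If $x\ne x^*$, then $r(x)<r^*$, and every critical pair satisfies $x_i>x_{i+k}$.*

Part (a) is essentially the characterization of Salo and Tahvonen [2002, 2003]. We call a cycle *strict* if all its inequalities are strict. Under (H1) this means $r(x)>0$. Every $x$ near $x^*$ is a strict cycle.

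### 4.2 Convergence without noise

For $E\ge0$ and $\nu>0$ put

$$J(\nu)=\int_{\beta+(1-\beta)\nu}^{1}\Big(\frac{\nu}{u}\Big)^E\frac{du}{u},\qquad g_k(\nu)=-\log\big(\delta^k(1+\kappa f_k\nu)\big)-f_kJ(\nu). \tag{7}$$

**(H2)** *There is $E\ge0$ such that $c\,U'(c)^E$ is nondecreasing and $g_k(\nu)>0$ for all $k\ne m$ and all $\nu\in[q_-/q_+,\ q_+/q_-]$.*

If $U'$ is read as an inverse demand curve, $E$ is a lower bound for the elasticity of demand. The monotonicity requirement is automatic for $E=0$. At $\nu=1$ the inequality is just $\gamma_k<1$.

**Theorem 4.1** *Assume (H2) and let $\sigma=0$. For every optimal path, from any state, there is a Faustmann cycle $x$ such that $\|X(t)-X^x(t)\|\to0$.*

The proof uses a Lyapunov function built from the logarithms of land values. On cycles it equals

$$L(x)=\sum_i\int_0^{x_i}\log U'(c)\,dc. \tag{8}$$

This function also increases when a little land passes from a larger cohort to a smaller one. It therefore controls both the deterministic motion and the effect of rare shocks.

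## 5 Selection of the normal forest

Write $T(r)=\exp(\eta r^2/\sigma^2)$. To exponential order, this is the waiting time for a price deviation of size $r$. Our first result does not need (H2).

**Theorem 5.1** *Assume (H1), and let $x\ne x^*$ be a strict Faustmann cycle.*

*(a) Fix $0<r'<r(x)$ and $\varepsilon>0$, and start from $(X^x(0),0)$. With probability tending to $1$ as $\sigma\to0$, the forest follows the cycle exactly until date $T(r')$, and comes within $\varepsilon$ of $X^*$ before date $T(r^*)$.*

*(b) There are a neighborhood $O$ of $X^x(0)$ and a constant $b>0$ such that $\pi_\sigma(X\in O)\le e^{-b/\sigma^2}$ for all small $\sigma$.*

Adding (H2) gives the main result.

**Theorem 5.2** *Assume (H1) and (H2). For each $\varepsilon>0$ there is $b>0$, independent of the risk measure, such that for all sufficiently small $\sigma>0$ and every initial state,*

$$\lim_{t\to\infty}\mathbb P\big(\|X(t)-X^*\|>\varepsilon\big)=\pi_\sigma\big(\|X-X^*\|>\varepsilon\big)\le e^{-b/\sigma^2}.$$

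### 5.1 Examples

**Proposition 5.1** *Condition (H1) holds for all but at most $m-n$ values of $\eta$ if $f_k$ is concave on $n\le k\le m$, $f_{m+1}\ge1$, and*

$$f_{m+d}-1\le(f_{m+1}-1)\,\frac{d(m+d)}{m+2d-1}\qquad\text{for all }d\ge2. \tag{9}$$

*These requirements are met if $f_k$ is nondecreasing and $kf_k$ is concave on $k\ge n$.*

*Condition (H2) holds in each of the following cases.*

1. *$f_k$ is nondecreasing and $f_k/k<f_n/n$ for all $k>n$. Here $\delta$ and $U$ are arbitrary, and $m=n$.*
2. *$f_k/k$ has a unique maximizer, and $\delta\ge\delta_0$ for some $\delta_0<1$ depending on $f$ and $q_+/q_-$.*
3. *$-cU''(c)/U'(c)\le1/E_0$ on $[0,\bar c]$, for some $E_0$ depending only on $f$ and $\delta$.*

For $f\equiv1$ both conditions hold without exception.

**Corollary 5.1** *Suppose that only trees of age at least $n\ge2$ may be cut and that they all have the same yield. Then the conclusion of Theorem 5.2 holds for every $\delta\in(0,1)$, every $\eta>0$, and all $U$ and $\rho$ as in Sections 2 and 3.*

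### 5.2 Policy insights

The order of limits matters. If $\sigma$ tends to zero first, every strict cycle persists forever. If time tends to infinity first, then under (H1) and (H2) only the normal forest remains. The selection is slow, as Theorem 5.1(a) shows, so the cycles still describe the forest over long finite horizons.

Risk aversion does not affect the selected state, but the curvature of the benefit does. Suppose $C=0$ and $\rho$ is the expectation. Then $V_\sigma$ is linear in $X$, and some optimal policy never splits an age class. The proof of Proposition 3.1 still applies and shows that a run of low prices eventually gathers all land in one class. From then on the forest is even-aged. In the setting of Corollary 5.1, an arbitrarily small strictly convex cost therefore changes the small-noise outcome from an even-aged forest to the normal one.

## 6 Conclusions

In the mature-tree model with a strictly concave benefit, the normal forest is the only stochastically stable age structure, whatever the discount factor and the coherent risk measure. For general growth curves we have proved this under (H1) and (H2). We do not claim that these conditions are necessary. Without (H2), Theorem 5.1 still eliminates the other strict cycles, but it says nothing about other possible attractors. The results concern small volatility and do not describe the shape of $\pi_\sigma$ when $\sigma$ is large.

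## Appendix

The letter $K$ denotes constants that may change from line to line. A *deterministic* optimal path or decision is one for $\sigma=0$. Along such a path the price deviation is multiplied by $a$ in each period.

### A.1 The dynamic programming equation

**Proof of Lemma 3.1.** Coherence gives

$$\mathcal R[Y]-\mathcal R[Y']\ge\mathcal R[Y-Y'],\qquad |\mathcal R[Y]-\mathcal R[Y']|\le\rho[|Y-Y'|].$$

Choose $M\ge1$ with $\delta'=\delta(1+\varsigma\rho[|\xi|]/M)<1$. The operator $\mathcal T_\sigma$ defined by the right side of (3) is a $\delta'$-contraction for the norm $\sup|V|/(M+|y|)$. It preserves continuity, by the continuity of $\rho$ and the maximum theorem. This gives existence and uniqueness. The operator also preserves the Lipschitz constant $\bar c/(1-\delta)$ in $y$.

A decision $h$ at $X$ can be *imitated* at $X'$ as follows. In a class with $X'_k<X_k$, reduce the cut and uncut parts proportionally. In any other class, treat the area $X_k$ as before and give the additional area any feasible treatment. The two decisions, and the two successor forests, are then within $\|X-X'\|$ of each other.

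If the additional area is left uncut, the volume does not rise, and the current benefit falls by at most $(q_++\max\{y,0\})\bar f\|X-X'\|$. Since $\delta'<1$, the operator preserves the Lipschitz bound $K(M+\max\{y,0\})$ in $X$ when $K$ is large. This proves the first bound in (4).

Finally, $|\mathcal T_\sigma V_0-V_0|\le K\sigma$, and $\mathcal T_\sigma$ contracts uniform distances by the factor $\delta$. The second bound follows. ∎

We shall often use the following consequence of (3) and (4), which we call *closedness*. If $h^j$ is optimal at $Z^j$ for $\sigma_j\ge0$, and $(\sigma_j,Z^j,h^j)\to(0,Z,h)$, then $h$ is a deterministic optimal decision at $Z$.

**Proof of Proposition 3.1.** Let $y<-q_+$. Cancelling a cut $h$ raises the current benefit by at least $(|y|-q_+)\|h\|\min_kf_k$. By (4), it lowers the continuation value by at most $K\|h\|$, with $K$ independent of $y$. Hence there is $y_0$ such that nothing is cut when $y\le y_0$.

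If $y(1),\dots,y(N)\le y_0$, then all land is in class $N$ at date $N+1$. Consequently, on each set $\{|y|\le M\}$, the $(N+1)$-step kernel dominates a positive multiple of one probability measure: all land in class $N$, with $y$ uniform on $[0,1]$. Also $\mathbb E|y(N+1)|\le a^{N+1}|y(0)|+K$.

Harris's theorem states that a geometric drift inequality, together with such a minorization on the sublevel sets of the drift function, gives a unique invariant law and convergence to it in total variation [Hairer and Mattingly, 2011]. We apply it to the $(N+1)$-step kernel. By uniqueness its invariant law is invariant for the one-step kernel, and the result follows. ∎

### A.2 Plots and their values

Let $\sigma=0$ and fix $Z=(X,y)$. A path maximizes $\sum_t\delta^t\big(U(c(t))+a^ty\,c(t)\big)$ if and only if each of its decisions is optimal in (3). By strict concavity, all optimal paths have the same volumes, and hence the same *net prices*

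$$q(t)=U'(c(t))+a^ty.$$

By concavity, a feasible path is optimal if and only if it maximizes discounted revenue at its own net prices.

We regard the land as a continuum of *plots*. At each date a plot receives a *treatment*, cut or keep, and its sequence of treatments is its *schedule*. After discarding a null set, any treatment given to a plot is given to a positive area of its class. The revenue problem separates over plots. So a path is optimal exactly when almost every plot has an optimal schedule at the net prices of that path.

Let $v_k(Z)$ be the value of an optimal schedule for a unit area in class $k$, at the optimal net prices. If $Z^+$ is any deterministic optimal successor of $Z$, then

$$v_k(Z)=\max\big\{f_kq(0)+\delta v_1(Z^+),\ \ \delta v_{\min\{k+1,N\}}(Z^+)\big\}, \tag{10}$$

where the first option is available only for $k\ge n$. A treatment attaining this maximum is *optimal for class $k$ at $Z$*.

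For $y$ in a bounded set, $v_k(Z)$ has a positive lower bound, because a plot can be cut once at a fixed late date when $q(t)\ge q_-/2$. A schedule with no cut in the first $D$ periods is worth at most $K\delta^D$. Hence there is $D\ge N$ such that *no optimal schedule leaves a plot uncut for $D$ consecutive periods*. We fix a $D$ that works for $|y|\le1$ and, under (H1), for $|y|\le r^*+1$.

**Lemma A.1** *Let $(\sigma_j,Z^j)\to(0,Z)$, with $\sigma_j\ge0$. Suppose that for each $j$, some optimal decision at $Z^j$ for $\sigma_j$ gives a fixed treatment to a positive area of class $k$. Then that treatment is optimal for class $k$ at $Z$.*

**Proof.** For $Z=(X,y)$ define

$$\omega(Z)=\limsup\frac{|V_\sigma(X',y')-V_\sigma(X'',y')-v(Z)\cdot(X'-X'')|}{\|X'-X''\|},$$

where $\sigma\to0$ with $\sigma\ge0$, $y'\to y$, and the distinct forests $X',X''$ tend to $X$. By (4), $\omega(Z)\le K(1+|y|)$. We claim that $\omega=0$.

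Exchanging $X'$ and $X''$ if needed, choose a sequence along which the quotient without absolute values tends to $-\omega(Z)$. Put $d=\|X'-X''\|$, and let $h''$ be optimal at $(X'',y')$. Along a subsequence, $h''$ tends to a deterministic optimal decision at $Z$, with successor $Z^+$.

Let $h'$ imitate $h''$ at $X'$, giving all additional area a treatment that is optimal at $Z$. The current benefits differ by $q(0)(c'-c'')+o(d)$. By (10), a unit of area added to class $k$ contributes $v_k(Z)$, and a unit removed had contributed at most $v_k(Z)$. Therefore

$$q(0)(c'-c'')+\delta v(Z^+)\cdot(X'^+-X''^+)\ge v(Z)\cdot(X'-X'').$$

Let

$$Y=d^{-1}\big[V_\sigma(X'^+,ay'+\varsigma\xi)-V_\sigma(X''^+,ay'+\varsigma\xi)-v(Z^+)\cdot(X'^+-X''^+)\big].$$

For each $\xi$ we have $\liminf Y\ge-\omega(Z^+)$, and $|Y|\le K(1+|\xi|)$. Thus $\min\{Y,-\omega(Z^+)\}\to-\omega(Z^+)$ in $L^\alpha$, and $\liminf\mathcal R[Y]\ge-\omega(Z^+)$. Using $h'$ in (3) now gives $\omega(Z)\le\delta\omega(Z^+)$. Iteration proves the claim.

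Suppose the treatment in the statement is not optimal at $Z$. Pass to a subsequence along which the decisions converge, and switch an area $d_j>0$, with $d_j\to0$, to the other treatment. By the claim at the limiting successor, the objective in (3) rises by $d_j(\Delta+o(1))$, where $\Delta>0$ is the gap in (10). This contradicts optimality. ∎

### A.3 Optimality of cycles

Consider the periodic path $X^x$ with initial price deviation $y$. Its net prices are $q(t)=q_t+a^ty$. For a plot planted at date $s\ge-m$, the *Faustmann schedule*, which always cuts at age $m$, is worth

$$F_s=\sum_{j\ge1}\delta^{s+jm}q(s+jm).$$

A rotation from date $s$ to date $s+k$ has *type* $(i,k)$, where $i\equiv s$. It is *irregular* if $k\ne m$, and its *decision date* is $s+\min\{k,m\}$. Its *loss* is $F_s-\delta^{s+k}f_kq(s+k)-F_{s+k}$. This is zero for $k=m$. For $k\neq m$, summing the geometric series shows that the loss equals

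$$\delta^{s+k}\Big[(\varphi_k(\delta)-f_k)\frac{q_i-\gamma_kq_{i+k}}{1-\gamma_k}+a^{s+k}y\,(\varphi_k(\delta a)-f_k)\Big]. \tag{11}$$

A schedule with infinitely many cuts is worth $F_s$ minus the sum of its losses. A schedule with finitely many cuts is strictly improved by adding late cuts.

**Proof of Lemma 4.1.** (a) Take $y=0$. If the inequalities hold, all losses are nonnegative and the periodic path is optimal. If $q_i<\gamma_kq_{i+k}$, then $x_i>x_{i+k}\ge0$, so a positive area can improve on the Faustmann schedule.

(b) Put $R_\infty=(1-(\delta a)^m)/(1-\delta^m)$. For $k>m$,

$$R_k=R_\infty\,\frac{1-\gamma_k}{1-(\delta a)^k\big(1+((\delta a)^{-m}-1)f_k\big)}.$$

Hence $R_k\to R_\infty$, and $R_k<R_\infty$ for large $k$. So $R$ is attained and $R<R_\infty$.

Let $\underline q=\min_iq_i$. Choosing $i$ with $q_i=\underline q$ shows that $\inf r_{ik}\le R\underline q$. On the other hand, $r_{ik}\to R_\infty q_i$ as $k\to\infty$, uniformly in $x$. Thus only a fixed finite set of pairs can ever be critical, and $r$ is continuous. Clearly $r(x^*)=r^*$.

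Let $x\ne x^*$. The set $\{i:q_i=\underline q\}$ is a nonempty proper subset of $\mathbb Z/m$. By (H1), it is not invariant under translation by some minimizer $k$ of $R_k$. So $q_i=\underline q<q_{i+k}$ for some $i$, and

$$r(x)<R\underline q<r^*.$$

Any pair with $x_i\le x_{i+k}$ has $r_{ik}\ge R_kq_i\ge R\underline q$, and so is not critical. ∎

**Lemma A.2** *Assume (H1).*

*(a) If $|y|\le r(x)$, the periodic path is a deterministic optimal path from $(X^x(t),y)$. In an optimal schedule of a plot of age at most $m$, every irregular rotation has critical type, and the price deviation at its decision date has absolute value $r(x)$. If $x\ne x^*$, the optimal path is unique.*

*(b) If $x\ne x^*$, $r(x)\ge0$ and $\theta>0$, there are $t^\sharp$ and $y^\sharp$, with $|y^\sharp|\le r(x)+\theta/4$, such that the periodic decision is not a deterministic optimal decision at $(X^x(t^\sharp),y^\sharp)$.*

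*(c) If $0\le r'<r(x)$, there is $\zeta_0>0$ with the following property. Whenever $\sigma\le\zeta_0$, $|y|\le r'$ and $\|X-X^x(t)\|\le\zeta_0$, every optimal decision satisfies*

$$\|X^+-X^x(t+1)\|\le\|X-X^x(t)\|.$$

**Proof.** Let $\mathrm{sg}_k$ be the sign of $\varphi_k(\delta a)-f_k$. The loss (11) is a positive multiple of $r_{ik}(x)+\mathrm{sg}_k\,y'$, where $y'$ is the price deviation at the decision date.

(a) The first two assertions follow at once. For uniqueness, suppose an optimal path has irregular rotations on a positive area. Among the phases from which they start, choose $i$ with $x_i$ largest. By Lemma 4.1(b), no irregular rotation ends in phase $i$. So the volume at dates congruent to $i$ eventually falls below $x_i$. This contradicts the uniqueness of optimal volumes.

(b) Take a critical pair $(i,k)$, so that $x_i>0$. Start at a decision date for this type, with deviation $-\mathrm{sg}_k(r(x)+\theta/4)$. The loss is negative, so the periodic path is not optimal. Hence one of its decisions is not optimal.

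(c) For $|y|\le r'$, part (a) shows that the Faustmann treatment is the only optimal one at $(X^x(t),y)$ for each class $k\le m$. By Lemma A.1 and compactness, if $\zeta_0$ is small, every optimal decision in question cuts all of class $m$ and nothing younger. Then $X^+$ and $X^x(t+1)$ are the images of $X$ and $X^x(t)$ under the same stochastic matrix, which does not increase $\ell^1$ distances. ∎

### A.4 The Lyapunov function

**Proof of Theorem 4.1.** Discarding finitely many periods, assume $|y|\le1$. Put $\hat q(t)=U'(c(t))$. Let $W(t)/\kappa$ be the optimal value at date $t$ of a unit area planted at $t$, computed at the prices $\hat q$. At a constant price $q$ this value is $q/\kappa$, so $W(t)\in[q_-,q_+]$. Put $\nu(t)=\hat q(t)/W(t)$. Since cutting at age $m$ is feasible,

$$W(t-m)\ge\big(\beta+(1-\beta)\nu(t)\big)W(t). \tag{12}$$

Let $Q:[q_-,q_+]\to[0,\bar c]$ be the inverse of $U'$, and let $\Psi(w)=\int_{q_+}^wQ(q)\,dq/q$. The function $\Psi$ is nondecreasing, and $q^EQ(q)$ is nonincreasing.

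If $\nu=\nu(t)\le1$, the integration variable in (7) satisfies $u\ge\nu$, so $Q(uW(t))\le c(t)(\nu/u)^E$. If $\nu>1$, both this inequality and the orientation of the integral are reversed. In either case (12) gives

$$\Psi(W(t))-\Psi(W(t-m))\le\int_{\beta+(1-\beta)\nu}^1Q(uW(t))\frac{du}u\le c(t)J(\nu(t)). \tag{13}$$

Comparing $(\nu/u)^E$ with $1$ in the same way gives

$$J(\nu)\le-\log(\beta+(1-\beta)\nu),\qquad\text{that is,}\quad g_m(\nu)\ge0. \tag{14}$$

Suppose the optimal path plants a plot at date $s\ge0$ and next cuts it at $t=s+k$. Then $k\le D$, and the land values $w$ at the true net prices satisfy $w(s)=\delta^k(f_kq(t)+w(t))$. Both $|q(t)-\hat q(t)|$ and $|w(t)-W(t)/\kappa|$ are at most $K|y|a^t$ at every date. Hence

$$\log W(t)-\log W(s)\ge g_k(\nu(t))+f_kJ(\nu(t))-K|y|a^t. \tag{15}$$

For $t\ge D$, let $A(s,t)$ be the area whose last planting before date $t$ took place at date $s$. Define

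$$\Phi(t)=\sum_{s=t-D}^{t-1}A(s,t)\log W(s)-\sum_{j=1}^m\Psi(W(t-j)).$$

Integrate (15) over the plots cut at date $t$ and subtract (13). The terms containing $J$ cancel, and we obtain

$$\Phi(t+1)-\Phi(t)\ge g_0I(t)-K|y|a^t. \tag{16}$$

Here $I(t)$ is the area cut at date $t$ at an age other than $m$. The constant $g_0>0$ is the minimum of $g_k(\nu)$ over $k\le D$, $k\ne m$ and the interval in (H2).

Since $\Phi$ is bounded, $\sum_tI(t)<\infty$. Almost every plot therefore follows the Faustmann schedule from some date on. If $x$ is the distribution of final phases, then $\|X(t)-X^x(t)\|\to0$. The decisions converge to the periodic ones as well, so $x$ is a Faustmann cycle by closedness. ∎

**Lemma A.3** *Assume (H1) and (H2), and let $x\ne x^*$ be a Faustmann cycle. Consider a sequence of deterministic optimal paths starting at date $t_0$ from states that tend to $(X^x(t_0),0)$. If their limit cycles satisfy $L(x^j)\le L(x)$, then the paths tend to $X^x$ uniformly in time.*

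**Proof.** Relabeling phases, take $t_0=0$. On the periodic path of any Faustmann cycle we have $W(t)=q_t$, by (11) and Lemma 4.1(a). Hence $\Phi=\sum_i\big(x_i\log q_i-\Psi(q_i)\big)$ there, which equals $L(x)$ by integration by parts.

By discounting, $\Phi(t)$ tends to this value whenever the forests and decisions from date $t-D$ on converge, date by date, to those of the cycle. So along the $j$th path, $\Phi^j(t)\to L(x^j)$ as $t\to\infty$. By closedness and the uniqueness in Lemma A.2(a), the paths converge to $X^x$ date by date as $j\to\infty$. So also $\Phi^j(D)\to L(x)$.

Summing (16) gives $\sum_{t\ge D}I^j(t)\to0$. Thus all plots, except for a vanishing area, agree with the cycle at date $D$ and follow it forever. ∎

### A.5 The effect of rare shocks

In this subsection assume (H1), fix a Faustmann cycle $x\ne x^*$, and write $r=r(x)$. A sequence of price deviations is *$\theta$-regular* if, for every $t\ge0$,

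$$y(t)^2+\frac1{1-a^2}\sum_{j=1}^D\big(y(t+j)-a\,y(t+j-1)\big)^2\le(r+\theta)^2. \tag{17}$$

In such a sequence, a deviation of size close to $r$ is followed by almost deterministic mean reversion.

**Lemma A.4** *There is $\theta_0>0$ with the following property. Let $(\sigma_t,X(t),y(t))_{t\ge0}$ be any sequence such that $0\le\sigma_t\le\theta_0$, $\|X(t)-X^x(t)\|\le\theta_0$, and $y$ is $\theta_0$-regular. Consider a plot of age at most $m$ at date $0$. Suppose that at each date $t$ it receives a treatment that some optimal decision at $(X(t),y(t))$ for $\sigma_t$ gives to a positive area of its class. Then all its rotations end, and all its irregular rotations have critical type.*

The forests $X(t)$ in this lemma need not be linked by (1).

**Proof.** Otherwise there are offending rotations for a sequence $\theta_0\to0$. Shift time by multiples of $m$ and pass to a subsequence, so that the following hold:

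* the decision date $t$ and the plot's age at $t$ are fixed;
* its treatments at dates $t,\dots,t+D-1$ are fixed;
* $y(t)\to y$, where $|y|\le r$.

By Lemma A.1, the treatment at date $t$ is optimal at $(X^x(t),y)$. It departs from the Faustmann schedule, so $|y|=r$ by Lemma A.2(a). Now (17) forces $y(t+j)\to a^jy$ for $j\le D$.

By Lemma A.1 again, all $D$ treatments are optimal along the periodic path from $(X^x(t),y)$. They therefore begin an optimal schedule. Such a schedule contains a cut within these $D$ dates, and the rotation has critical type by Lemma A.2(a). This is a contradiction. ∎

For $\zeta>0$, let $\tau$ be the first date at which $\|X(t)-X^x(t)\|>\zeta$. The *stopped* price sequence is $y(0),\dots,y(\tau),ay(\tau),a^2y(\tau),\dots$

**Lemma A.5** *For every $\theta>0$ there is $\zeta\in(0,\theta/4)$ such that, with probability tending to $1$ as $\sigma\to0$, we have $\tau\le T(r+\theta/2)$ and the stopped sequence is $\theta$-regular. The convergence is uniform over initial states with $|y(0)|\le\zeta$.*

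**Proof.** The variance of $y(t)$ is at most $\sigma^2/(2\eta)$. So the square root of the left side of (17) is at most $|y(0)|+\sigma\chi/\sqrt{2\eta}$, where $\chi^2$ has the chi-square law with $D+1$ degrees of freedom. Hence (17) fails at a given date with probability at most $T(r+3\theta/4)^{-1+o(1)}$. By a union bound, it holds at all dates up to $T(r+\theta/2)$ with probability tending to $1$. Setting the innovations after $\tau$ to zero preserves it.

Take $t^\sharp$ and $y^\sharp$ from Lemma A.2(b). The periodic decision is the only one that leads from $X^x(t)$ to $X^x(t+1)$. By closedness, there is therefore $\zeta\in(0,\theta/4)$ such that

$$\sigma\le\zeta,\quad t\equiv t^\sharp\ (\mathrm{mod}\ m),\quad |y(t)-y^\sharp|\le\zeta\qquad\Longrightarrow\qquad\tau\le t+1.$$

Choose a multiple $\ell$ of $m$ so large that

$$|y^\sharp|+a^\ell(r+\theta)<(r+\theta/3)\sqrt{1-a^{2\ell}}.$$

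Given the past up to date $t$, the variable $y(t+\ell)$ is normal with mean $a^\ell y(t)$ and variance $\sigma^2(1-a^{2\ell})/(2\eta)$. If $|y(t)|\le r+\theta$ and $\sigma$ is small, it lies within $\zeta$ of $y^\sharp$ with conditional probability at least $1/T(r+\theta/3)$.

We make this trial at dates congruent to $t^\sharp$ and spaced by $\ell$. The number of trials before date $T(r+\theta/2)-1$, divided by $T(r+\theta/3)$, tends to infinity. So the probability that all trials fail while $|y|$ stays below $r+\theta$ tends to zero. ∎

### A.6 The selection theorems

Assume (H1) and fix $\varepsilon>0$. Let $B=\{X:\|X-X^*\|\le\varepsilon\}$. By Lemma 4.1(b), we can choose $0<r_1<r_2<r_3<r^*$ such that $r(x)<r_1$ whenever $\|x-x^*\|\ge\varepsilon/2$.

Apply Lemma A.2(c) to $x^*$ with $r'=r_3$. Take $0<\varepsilon'<\min\{\varepsilon,\zeta_0,r_3-r_2\}$, and define the target

$$\mathcal U=\{(X,y):\|X-X^*\|<\varepsilon',\ |y|<\varepsilon'\}.$$

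From $\mathcal U$, the probability that $|y|$ exceeds $r_3$ by date $T(r_2)$ is at most $2(T(r_2)+1)/T(r_3-\varepsilon')$, which tends to zero. So, uniformly on $\mathcal U$, *the forest stays in $B$ for $T(r_2)$ periods with probability tending to $1$.*

Let $\mathcal N$ be the number of dates at which $X\notin B$ before the first visit to $\mathcal U$, with $\mathcal N=\infty$ if there is no visit. Call a state *good* if it has a neighborhood $O$ and a constant $K$ such that

$$\inf_{Z\in O}\mathbb P_Z\big(\mathcal N\le K\,T(r_1)\big)\to1\qquad\text{as }\sigma\to0.$$

Call it *bad* otherwise. The bad states form a closed set disjoint from $\mathcal U$. A compact set of good states admits a single open $O$ and a single $K$.

*Good states outside $B$ have small stationary mass.* Let $\mathcal K$ be a compact set of good states, and put $M=\lfloor KT(r_1)\rfloor+1$ and $H=\lfloor T(r_2)\rfloor$. For small $\sigma$ and any start in $\mathcal K$, with probability at least $1/2$ fewer than $M$ of the first $H$ dates have $X\notin B$.

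Now, from any start, count the dates $t<H$ at which $Z(t)\in\mathcal K$ and $X(t)\notin B$. Apply the strong Markov property at the counted dates numbered $1,M+1,2M+1,\dots$ The count exceeds $jM$ with probability at most $2^{-j}$, so its mean is at most $2M$. Starting from $\pi_\sigma$ gives

$$\pi_\sigma(Z\in\mathcal K,\ X\notin B)\le 2M/H\le K\,e^{-\eta(r_2^2-r_1^2)/\sigma^2}. \tag{18}$$

*Every bad state starts a deterministic optimal path of bad states.* Indeed, the deterministic optimal successors of a state $Z$ form a compact set. Suppose they are all good, with neighborhood $O$. By closedness, from a small neighborhood of $Z$ the chain enters $O$ in one step, with probability tending uniformly to $1$. Then $Z$ is good. So a bad state has a bad successor, and we iterate.

Let $\mathcal B$ be the set of Faustmann cycles $x$ for which $(X^x(0),0)$ is bad. It is compact and does not contain $x^*$. If a deterministic optimal path of bad states converges to the periodic path of $x$, then $x\in\mathcal B$, by closedness and because the bad set is closed.

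For $x\ne x^*$ put

$$\Gamma(x)=\operatorname{conv}\{e_{i+k}-e_i:\ (i,k)\text{ critical at }x\},$$

where the $e_i$ are the unit vectors of $\mathbb R^{\mathbb Z/m}$. This set-valued map is upper semicontinuous. By (8) and Lemma 4.1(b),

$$\nabla L(x)\cdot u>0\qquad\text{for all }u\in\Gamma(x). \tag{19}$$

**Lemma A.6** *Let $x\in\mathcal B$. For every small $\theta>0$ there is a deterministic optimal path $(X^\theta(t),y^\theta(t))_{t\ge t_\theta}$ of bad states, with $0\le t_\theta<m$ and $|y^\theta(t_\theta)|\le r(x)+\theta$, such that:*

*(a) for each fixed $j\ge0$, $\|X^\theta(t_\theta+j)-X^x(t_\theta+j)\|\to0$ as $\theta\to0$;*

*(b) if $\sup_t\|X^\theta(t)-X^x(t)\|\le\theta_0$, with $\theta_0$ from Lemma A.4, then the path converges to a cycle $x^\theta\in\mathcal B$, and $x^\theta-x$ is a positive multiple of a point of $\Gamma(x)$.*

**Proof.** Write $r=r(x)$. Take $\theta<\min\{\varepsilon,\theta_0\}/2$. If $\|x-x^*\|\ge\varepsilon/2$, require also $r+\theta<r_1$. Let $\zeta$ and $\tau$ be as in Lemma A.5.

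*Construction.* Consider finite histories, with optimal decisions, that end at $\tau$ and have a $\theta$-regular stopped sequence. Let $\mathcal Z$ be the set of limit points of their final states as $\sigma\to0$ and the initial state tends to $(X^x(0),0)$. This set is compact.

Suppose that all its points are good, with neighborhood $O$. For $\sigma$ small and an initial state near $(X^x(0),0)$, every such history ends in $O$. On the event of Lemma A.5, at most $T(r_1)$ dates before $\tau$ have $X\notin B$. Indeed, either $\tau\le T(r+\theta/2)\le T(r_1)$, or $\|x-x^*\|<\varepsilon/2$ and there are no such dates. By the strong Markov property $(X^x(0),0)$ is good, contrary to assumption.

So $\mathcal Z$ contains a bad state $Z^\theta$. Fix a sequence of histories whose final states tend to it, and along which $\tau\equiv t_\theta$ modulo $m$. Start a deterministic optimal path of bad states from $Z^\theta$ at date $t_\theta$.

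(a) By closedness, $X^\theta(t_\theta)$ results from a deterministic optimal decision at a state $(X,y)$ with $\|X-X^x(t_\theta-1)\|\le\theta$ and $|y|\le r+\theta$. Closedness and the uniqueness in Lemma A.2(a) give the assertion for $j=0$, and then for each $j$ by induction.

(b) Take one of the approximating histories. Keep it before $\tau$, and from $\tau$ on replace it by the path from $Z^\theta$, shifted by a multiple of $m$. Below, $o(1)$ refers to the sequence of histories, with $\theta$ fixed. Far enough along that sequence, the concatenated price sequence is $2\theta$-regular, and the concatenated sequence satisfies the hypotheses of Lemma A.4.

Match the plots of the history with those of the cycle at date $0$, and with those of the continuation at date $\tau$. Except for an area $o(1)$, matched plots are in the same class. Lemma A.4 applies to all other plots. Each of their irregular rotations moves them from a phase $i$ to a phase $i+k$ with $x_{i+k}<x_i$. So each has at most $m-1$ irregular rotations and then follows the Faustmann schedule.

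Let $\mu_{ik}\le S$ be the area of these plots that makes a rotation of critical type $(i,k)$, and put

$$x'=x+\sum\mu_{ik}(e_{i+k}-e_i).$$

Then $\limsup_{t\to\infty}\|X^\theta(t)-X^{x'}(t)\|=o(1)$. A nonexceptional plot with no irregular rotation agrees with the cycle at date $\tau$, whereas the history has $\|X(\tau)-X^x(\tau)\|>\zeta$. Hence $\sum\mu_{ik}\ge\zeta/2-o(1)$. Passing to a subsequence along which the $\mu_{ik}$ converge proves (b). ∎

**Proof of Theorem 5.1.** We first show that $\mathcal B_+=\{x\in\mathcal B:r(x)>0\}$ is empty.

Let $x\in\mathcal B_+$, and consider the paths of Lemma A.6. After their first step, and for small $\theta$, they have $|y^\theta|\le\frac{1+a}2r(x)$. By Lemmas A.6(a) and A.2(c), they tend to $X^x$ uniformly in time. Hence $x^\theta\to x$, and $x^\theta=x+\lambda_\theta u_\theta\in\mathcal B_+$ with $\lambda_\theta>0$ and $u_\theta\in\Gamma(x)$. Since $0\notin\Gamma(x)$ by (19), we have $\lambda_\theta\to0$. Thus $\Gamma(x)$ meets the contingent cone to $\mathcal B_+$ at $x$.

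We use Haddad's viability theorem [Aubin and Cellina, 1984, Section 4.2]. Let $\Gamma$ be upper semicontinuous with nonempty compact convex values on a locally compact subset of Euclidean space, and suppose that $\Gamma(x)$ meets the contingent cone to that subset at each of its points. Then from each point there is, on some interval $[0,s_0]$ with $s_0>0$, an absolutely continuous solution of $\dot x\in\Gamma(x)$ that remains in the subset.

Suppose $\mathcal B_+\neq\emptyset$. Start such a solution at a point that maximizes $r$ on $\mathcal B$ and, among those points, maximizes $L$. Along it, $q_i$, $r_{ik}$ and $r$ are Lipschitz. At almost every time they are differentiable, and $\dot r_{ik}=\dot r$ for each critical pair, because $r_{ik}-r\ge0$ vanishes there.

At such a time, write $\dot x$ as a convex combination of critical vectors $e_{i+k}-e_i$. The arrows $i\to i+k$ with positive weight form a nonempty graph, which is acyclic by Lemma 4.1(b). Take a maximal directed path in it. Its first vertex has no incoming arrow, so it loses area and $\dot q\ge0$ there. Its last vertex has no outgoing arrow, so $\dot q\le0$ there.

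If $\dot r<0$, then (6) gives $\gamma_k\dot q_{i+k}>\dot q_i$ along each arrow. This forces $\dot q>0$ at the last vertex, which is impossible. So $r$ is nondecreasing along the solution, while $L$ is strictly increasing by (19). This contradicts the choice of the starting point. Hence $\mathcal B_+$ is empty.

Now let $x\ne x^*$ be a strict cycle. We have shown that $(X^x(0),0)$ is good. So $B$ is reached by date $KT(r_1)<T(r^*)$ with probability tending to $1$. Also, for $r''\in(r',r(x))$, with probability tending to $1$ we have $|y(t)|\le r''$ up to date $T(r')$. On that event Lemma A.2(c) keeps the forest on the cycle. This proves (a).

For (b), take $\varepsilon<\|x-x^*\|$. Choose a compact neighborhood $\mathcal K=O\times[-y_1,y_1]$ of $(X^x(0),0)$ consisting of good states, with $O\cap B=\emptyset$. Combine (18) with $\pi_\sigma(|y|>y_1)\le2/T(y_1)$. ∎

**Proof of Theorem 5.2.** Suppose there is a bad state. It starts a deterministic optimal path of bad states, which converges to a cycle by Theorem 4.1. So $\mathcal B\ne\emptyset$. Let $x$ maximize $L$ on $\mathcal B$.

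Take the paths of Lemma A.6 along a sequence $\theta\to0$ on which $t_\theta$ is constant. By Theorem 4.1 they converge to cycles $x^\theta\in\mathcal B$, so $L(x^\theta)\le L(x)$. Since $\mathcal B_+$ is empty, $r(x)=0$, and their initial states tend to $(X^x(t_\theta),0)$. By Lemma A.3, they tend to $X^x$ uniformly in time.

Lemma A.6(b) now applies: $x^\theta\to x$, and $x^\theta-x$ is a positive multiple of a point of $\Gamma(x)$. By (19), $L(x^\theta)>L(x)$ for small $\theta$. This is a contradiction.

Hence every state is good. Apply (18) to $\mathcal K=\{|y|\le1\}$, and add $\pi_\sigma(|y|>1)\le2/T(1)$. The bound follows for any $b<\eta\min\{r_2^2-r_1^2,1\}$, a quantity that does not involve $\rho$. The limit in $t$ is given by Proposition 3.1. ∎

### A.7 Verification of the conditions

**Proof of Proposition 5.1.** *Condition (H1).* Exclude the at most $m-n$ values of $\eta$ for which a denominator in (5) vanishes. We show that $m+1$ or $m-1$ minimizes $R_k$.

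Put $G_d(z)=1+z+\dots+z^{d-1}$ and $\Delta=f_{m+1}-1\ge0$. For $d\ge1$ let

$$\psi_d(z)=z^dG_m(z)\big(\varphi_{m+d}(z)-f_{m+d}\big)=G_d(z)-(f_{m+d}-1)z^dG_m(z).$$

This is positive on $(0,\delta]$, and

$$R_{m+d}=\frac{\psi_d(\delta)\,G_m(\delta a)}{\psi_d(\delta a)\,G_m(\delta)}.$$

Since $\psi_1$ is nonincreasing, $R_{m+1}<1$. Moreover $\psi_d/\psi_1=G_d+P/\psi_1$, where

$$P(z)=G_m(z)\big(\Delta zG_d(z)-(f_{m+d}-1)z^d\big).$$

The coefficients of $P$ are nonnegative below degree $d$, and nonincreasing from degree $d$ to degree $d+m-1$. So they change sign at most once, from positive to negative. By (9),

$$P'(1)=\tfrac m2\big[\Delta d(m+d)-(f_{m+d}-1)(m+2d-1)\big]\ge0.$$

For a suitable $j$, the function $z^{-j}P'(z)$ is nonincreasing on $(0,1]$. Hence $P'\ge0$ there, and $P\ge P(0)=0$. Thus $\psi_d/\psi_1$ is nondecreasing on $(0,\delta]$, and $R_{m+d}\ge R_{m+1}$.

Now suppose that some $k<m$ is a minimizer. Since $R_k=R<1$, we have $\varphi_k(\delta a)<f_k<\varphi_k(\delta)$. The function

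$$j\mapsto(1+R)f_j-\varphi_j(\delta)-R\,\varphi_j(\delta a)$$

is concave on $[n,m]$ and vanishes at $k$ and at $m$. It is therefore nonnegative at $m-1$, which gives $R_{m-1}\le R$. This proves (H1).

If $f_k$ is nondecreasing and $kf_k$ is concave, then $f_k$ is concave and $f_{m+d}-1\le\Delta d(m+1)/(m+d)$. This implies (9), because $(m+1)(m+2d-1)\le(m+d)^2$.

*Condition (H2).* With $E=0$,

$$g_k(\nu)=(k-mf_k)\log(1/\delta)+\big[f_k\log(1+\kappa\nu)-\log(1+\kappa f_k\nu)\big].$$

If $f_k\ge1$, the bracket is nonnegative by Bernoulli's inequality. If $f_k<1$, its derivative with respect to $u=\kappa\nu$ is at least $-u/4$, so the bracket is at least $-(\kappa\nu)^2/8$.

In case 1, take $m=n$. The first term is positive and $f_k\ge1$. In case 2, take for $m$ the maximizer of $f_k/k$. Then $k-mf_k$ has a positive lower bound over $k\ne m$, while $\kappa=O(1-\delta)$. So the first term dominates for $\delta$ near $1$. In both cases $g_k(1)=-\log\gamma_k>0$ confirms that $m$ is the Faustmann age.

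In case 3, the function $cU'(c)^{E}$ is nondecreasing for $E=E_0$. Let $g_*=\inf_{k\ne m}g_k(1)>0$ and $\nu_0=1+g_*/(2\kappa\bar f)$.

* For $\nu\le1$ we have $J(\nu)\le1/E$, so $g_k(\nu)\ge g_*-\bar f/E$.
* For $\nu>1$ we have $J(\nu)\le0$ and $g_k(\nu)\ge g_*-f_k\big(\kappa(\nu-1)+J(\nu)\big)$. This is positive for $\nu\le\nu_0$.
* For $\nu\ge\nu_0$, and $E$ large in terms of $\beta$ and $\nu_0$,
$$-J(\nu)=\frac{\nu^E}{E}\Big(1-(\beta+(1-\beta)\nu)^{-E}\Big)\ge\kappa\nu.$$

So (H2) holds once $E_0$ is large enough. ∎
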